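# The Least Loss in Merging One Posterior Draw per Agent

Claude

*Autonomous unpublished manuscript*

In Yamanishi's distributed cooperative Bayesian learning strategy of Type 1, each of $s$ agents sees $m$ examples and sends one draw from its Bayes posterior to a population learner, which merges the draws. The system is *ideal* if its output is distributed as a draw from the posterior given all the data. We ask whether any merging rule is ideal, and how close the best rule comes. For a proper prior on an arbitrary parameter space, under a finiteness condition on divergences, we prove that no rule is ideal unless the data are uninformative. For regular exponential families of any dimension, with $s$ polynomially related to $m$, we determine the least Kullback–Leibler loss over all randomized rules. On compact sets of parameter estimates it is $(c+o(1))/m^2$, with $c$ given explicitly by the variance function and the prior. An optimal rule averages gradients and adds a small amount of noise. The formula also covers the fractional priors of consensus Monte Carlo. There, for one-parameter families, loss $o(m^{-2})$ is attainable exactly when the variance function is concave.

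## 1. INTRODUCTION

### 1.1. Problem Statement

Suppose that a parameter is drawn from a known prior and that $s$ agents each observe $m$ examples from the corresponding density. In the strategy DCB1 of Yamanishi [16], every agent runs the Gibbs algorithm: it reports a single draw from its own posterior. The population learner (for short, the p-learner) sees these $s$ reports and outputs a parameter value. The benchmark is a draw from the posterior given all $n=sm$ examples.

Yamanishi calls a system *ideal* if it reproduces the law of this benchmark. He observes that the arithmetic mean is ideal for a Gaussian mean under the improper uniform prior. It is not ideal in his two examples with proper priors, and he asks whether another p-learner might be more effective.

We ask whether the defect belongs to the arithmetic mean or to the reports themselves. *If the p-learner knows the model and may perform any randomized computation, can it turn one draw from each local posterior into a draw from the full posterior? If not, what is the least loss?*

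### 1.2. Previous Work

Consensus Monte Carlo [15] has the same architecture as DCB1, but its agents replace the prior $\pi$ by $\pi^{1/s}$. It is exact for Gaussian local posteriors. Rabinovich, Angelino, and Jordan [14] ask which aggregation function is best, and optimize numerically over parametric classes, with both choices of local prior.

Other methods give the p-learner more information. Some use many draws per agent [4, 11], and fusion methods evaluate the local densities or their derivatives [5, 12]. Our lower bounds concern rules that see one draw per agent and nothing else about the data. They therefore do not apply to these methods, or to aggregation weights tuned on further draws or on the data. We know of no earlier lower bound that holds for all rules for merging single draws.

The closest optimality result is that of Liu and Ihler [10], which has the following features:

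(1) Each agent reports its maximum likelihood estimate.

(2) The benchmark is the global maximum likelihood estimate.

(3) The least error is governed by Efron's statistical curvature. It is zero in full exponential families, where one averages the mean parameters.

The corresponding features here are as follows:

(1)′ Each agent reports a posterior draw.

(2)′ The benchmark is the whole posterior law, so the noise in the reports must be converted into posterior uncertainty.

(3)′ The least loss can be positive in full exponential families, and a different quantity governs it.

Our optimal rule modifies their average of mean parameters, using the posterior integration by parts of Diaconis and Ylvisaker [6]. It is known that a posterior draw has, to first order, twice the variance of an efficient estimator [7]. Thus the reports contain just the right amount of noise to first order, and our question is decided at second order.

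The impossibility proof rests on the additivity of the sum of mutual and lautum information [13]. That sum was used to study generalization of the Gibbs algorithm in [1]. The asymptotic lower bound is an approximate form of the Lehmann–Scheffé argument [9], carried out with Barbour's cumulant expansion [2].

### 1.3. Overview of Results

In Section 2 we treat general models. Theorem 4 shows that an ideal p-learner can exist only if the agents' data sets are unconditionally independent. For identically distributed agents, this means that the data say nothing about the parameter. The result holds for every $m$ and every $s\ge2$.

In Section 3 we treat exponential families, both continuous and discrete. The agents use the prior $\pi^a$, so that $a=1$ gives DCB1 and $a=1/s$ gives consensus Monte Carlo. Theorem 8 determines the least loss, including its constant. For one parameter, with variance function $V$ and log prior density $u$ in the natural parameter, the loss contributed at a given parameter value is

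$$\frac{\max\{\kappa,0\}^2}{4m^2},\qquad \kappa=V''+a\,\frac{V'u'-u''}{V}.$$

Here $V$ is differentiated in the mean parameter and $u$ in the natural parameter. The lower bound holds for the total loss. The matching upper bound is proved for the loss on data whose maximum likelihood estimate lies in a prescribed compact set.

## 2. GENERAL MODEL

### 2.1. Model

All spaces are standard Borel. Let $\theta\in\Theta$ have a probability distribution $\pi$. Given $\theta$, the agents' data sets $X_1,\dots,X_s$ are independent, with jointly measurable densities $p_i(x\mid\theta)$. In the *plain model* of [16], each $X_i$ consists of $m$ independent examples from a common density $p(\cdot\mid\theta)$.

Write $X=(X_1,\dots,X_s)$. Let $\pi_i(\cdot\mid X_i)$ be the $i$th local posterior and $p^*(\cdot\mid X)$ the full posterior. Given $\theta$ and $X$, the reports $\theta_i\sim\pi_i(\cdot\mid X_i)$ are independent. We write $D(\cdot\|\cdot)$ for the Kullback–Leibler divergence.

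DEFINITION 1. A *p-learner* is a Markov kernel $K$ from $\Theta^s$ to $\Theta$, which may depend on the model, the prior, $m$, and $s$. Its output is $W\sim K(\cdot\mid\theta_1,\dots,\theta_s)$. Let $q(\cdot\mid X)$ be the law of $W$ given $X$. The *posterior loss* is

$$R(K)=E\,D\big(p^*(\cdot\mid X)\,\|\,q(\cdot\mid X)\big).$$

The p-learner is *ideal* if $R(K)=0$.

The *additional loss* of [16] is the corresponding divergence between the predictive laws of one new example. By data processing it is at most $R(K)$. We use $R$ because one example need not detect a difference between $q$ and $p^*$. For Bernoulli data it detects only a difference between their means.

ASSUMPTION 2. *For every $i$, we have $E\,D(\pi_i(\cdot\mid X_i)\|\pi)<\infty$, and $D(\pi\|\pi_i(\cdot\mid X_i))<\infty$ almost surely.*

In the plain model it suffices that $D(p(\cdot\mid\theta)\|p(\cdot\mid\theta'))$ be integrable under $\pi\otimes\pi$. This holds for the Gaussian mean, Poisson, and multinomial models with conjugate priors.

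### 2.2. Algorithms

The following example shows that the choice of p-learner matters.

EXAMPLE 3. Let the examples be $N(\theta,\sigma^2)$ and the prior $N(0,\sigma^2/\tau)$. For the arithmetic mean of the reports, the difference between the means of $q$ and $p^*$ contributes

$$\frac{\tau m(s-1)^2}{2(m+\tau)(n+\tau)}$$

to $R$. This does not tend to zero in the regime $s\asymp m$ used in [16].

Now multiply the arithmetic mean by

$$\varrho=\frac{s(m+\tau)}{n+\tau}\le1+\frac{\tau}{m}.$$

Then $q$ has the correct mean and $\varrho$ times the correct variance, so

$$R=\tfrac12(\ln\varrho+\varrho^{-1}-1)\le \frac{\tau^2}{4m^2}.$$

The additional loss is at most $\tau^2/(4m^2n^2)$, whereas for the arithmetic mean it is of order $m^{-2}$ [16, Theorem 11]. Theorem 8 will show that no p-learner improves on the constant $\tau^2/4$ in $R$.

### 2.3. Analysis

THEOREM 4. *Under Assumption 2, if an ideal p-learner exists, then $X_1,\dots,X_s$ are unconditionally independent.*

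COROLLARY 5. *In the plain model with $s\ge2$, under Assumption 2, an ideal p-learner exists if and only if the law $p(\cdot\mid\theta)$ is the same for $\pi$-almost all $\theta$.*

*Remarks.* (1) The prior must be proper, as Yamanishi's uniform prior shows. Assumption 2 cannot simply be dropped either: if $\Theta$ is finite and $X_i=\theta$, then $W=\theta_1$ is ideal.

(2) A single extra draw can remove the obstruction. In Example 3, let the first agent send two draws and use their average in place of $\theta_1$. The variance ratio becomes $\varrho(1-1/(2s))$, which is at most one when $m\ge(2s-3)\tau$. Adding independent Gaussian noise then gives an ideal system.

*Proof of Theorem 4.* Let $l_i(x_i,\cdot)$ be the density of $\pi_i(\cdot\mid x_i)$ with respect to $\pi$, and put

$$\rho(x)=\int\prod_i l_i(x_i,\theta)\,\pi(d\theta).$$

Then $p^*(\cdot\mid x)$ has density $\prod_i l_i/\rho$ with respect to $\pi$. Also, $\rho$ is the density of the law $P$ of $X$ with respect to the product $\bar P$ of its marginals. Assumption 2 makes $l_i(x_i,\cdot)$ positive $\pi$-almost everywhere for almost every $x_i$. Hence $P$ and $\bar P$ are equivalent.

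The variable $\ln l_i(X_i,\theta)$ is integrable; call its mean $I_i$. The variables $\ln\rho(X)$ and $\ln(\prod_il_i(X_i,\theta)/\rho(X))$ are log likelihood ratios, so their negative parts are integrable. Their sum is integrable, and therefore $C=E\ln\rho(X)$ is finite.

Let $K$ be ideal. Fix $x'$ such that $q(\cdot\mid x')=p^*(\cdot\mid x')$, $0<\rho(x')<\infty$, and

$$c_i=-\int\ln l_i(x_i',\theta)\,\pi(d\theta)<\infty\qquad(i=1,\dots,s).$$

Almost every $x'$ has these properties. A posterior averaged over the data is the prior, so

$$E\,D\big(\pi_i(\cdot\mid X_i)\,\|\,\pi_i(\cdot\mid x_i')\big)=I_i+c_i,$$

$$E\,D\big(p^*(\cdot\mid X)\,\|\,p^*(\cdot\mid x')\big)=\sum_i(I_i+c_i)-C+\ln\rho(x').$$

The same kernel $K$ maps the product of the local posteriors to the full posterior at $X$ and at $x'$. Data processing gives, almost surely,

$$D\big(p^*(\cdot\mid X)\,\|\,p^*(\cdot\mid x')\big)\le\sum_iD\big(\pi_i(\cdot\mid X_i)\,\|\,\pi_i(\cdot\mid x_i')\big).$$

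Taking expectations yields $\ln\rho(x')\le C$. Thus $\ln\rho(X)$ is almost surely at most its own mean, and so is constant. Since $P$ and $\bar P$ are equivalent, $\rho=1$ and $P=\bar P$. ∎

*Proof of Corollary 5.* If $X_1$ and $X_2$ are independent, then for every measurable set $S$,

$$\operatorname{Var}_\pi P(X_1\in S\mid\theta)=\operatorname{Cov}(1_S(X_1),1_S(X_2))=0.$$

Apply this to a countable generating algebra. For the converse, take $W=\theta_1$. ∎

## 3. EXPONENTIAL FAMILY MODEL

### 3.1. Model

We now work in the plain model.

ASSUMPTION 6. *The densities $p(x\mid\theta)=h(x)\exp(\theta\cdot T(x)-\psi(\theta))$ form a minimal exponential family whose natural parameter space $\Theta\subset\mathbf R^k$ is open. The prior has a probability density $\pi=e^u$ on $\Theta$, with $u$ infinitely differentiable.*

The map $\nabla\psi$ is a diffeomorphism from $\Theta$ onto an open convex set $M$. Denote its inverse by $\vartheta$. The *variance function* is $V(y)=\nabla^2\psi(\vartheta(y))$. Let $\mu=\nabla\psi(\theta)$ be the true mean parameter and $\pi_M$ its prior law. Let $y_i$ be the average of $T$ over the $i$th agent's examples, and put $\bar y=s^{-1}\sum_iy_i$.

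For $a\in[0,1]$ and a sample size $\nu$, define

$$p_{\nu,a}(w\mid y)\propto\exp\{\nu(w\cdot y-\psi(w))+au(w)\}.$$

The $i$th agent reports $\theta_i\sim p_{m,a}(\cdot\mid y_i)$, and the benchmark is $p^*=p_{n,1}(\cdot\mid\bar y)$. These densities are normalizable for $y\in M$. If an agent's density is not normalizable, it reports a fixed point. For $B\subset M$ put

$$R_B(K)=E\big[1\{\bar y\in B\}\,D(p^*\|q)\big]\le R(K).$$

Write $\partial_j=\partial/\partial y_j$ and $\Lambda=\sum_{j,l}V_{jl}\partial_j\partial_l$. Write $u_j$ and $\nabla^2u$ for the derivatives of $u$ in the natural parameter, evaluated at $\vartheta(y)$. The *excess covariance* is the symmetric matrix

$$\Delta_a(y)=\Lambda V+a\Big(\sum_ju_j\,\partial_jV-\nabla^2u\Big).\tag{1}$$

Let $\kappa=V^{-1/2}\Delta_aV^{-1/2}$, and let $\kappa=\kappa_+-\kappa_-$ be its spectral decomposition into positive and negative parts. Finally, set

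$$c_a(y)=\tfrac14\operatorname{tr}(\kappa_+^2).\tag{2}$$

### 3.2. Algorithms

Given a compact set $B\subset M$, fix compact sets $B_1,B_2\subset M$ with $B\subset\operatorname{int}B_1$ and $B_1\subset\operatorname{int}B_2$. Fix an open convex set $\Theta_0\supset\vartheta(B_2)$ with compact closure in $\Theta$. Let $\chi$ be smooth, compactly supported in $\Theta$, and equal to one on $\Theta_0$. Put

$$G_{\nu,a}=\nabla\psi-\frac a\nu\nabla u,\qquad g=\chi G_{m,a},\qquad G=G_{n,1}|_{\Theta_0}.$$

For large $n$, the map $G$ is the gradient of a strongly convex function and is a diffeomorphism onto an open set containing $B_2$.

DEFINITION 7. Let $\Gamma$ be a smooth, compactly supported, $k\times k$ matrix function on $\Theta$. The *gradient-averaging p-learner* $K_\Gamma$ acts as follows:

(1) It draws independent uniform vectors $\xi_i\in\{-1,1\}^k$ and computes

$$\hat y=\frac1s\sum_{i=1}^s\Big(g(\theta_i)+\frac1m\Gamma(\theta_i)\xi_i\Big).$$

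(2) With probability $m^{-3}$, and also whenever $\hat y\notin G(\Theta_0)$, it outputs a fresh draw from $\pi$. Otherwise it outputs $G^{-1}(\hat y)$.

*Remark.* The rule needs $O(s)$ function evaluations and one convex minimization in dimension $k$. The occasional prior draw serves only to control the tails of $\ln(p^*/q)$.

### 3.3. Analysis

THEOREM 8. *Suppose that Assumption 6 holds. Fix $0<\delta<1$ and a compact set $B\subset M$ whose boundary has Lebesgue measure zero. As $m\to\infty$, uniformly for $a\in[0,1]$ and $m^\delta\le s\le m^{1/\delta}$,*

$$\inf_KR_B(K)=\frac1{m^2}\Big(\int_Bc_a\,d\pi_M+o(1)\Big),\tag{3}$$

*where the infimum is over all p-learners. The same formula holds for the infimum over gradient-averaging p-learners.*

COROLLARY 9. *In the setting of Theorem 8 the following statements hold.*

(1) *For $a=1$, we have $\liminf m^2\inf_KR(K)\ge\int_Mc_1\,d\pi_M$. The right-hand side is positive if $\Theta=\mathbf R^k$ and $|\nabla u|^2$, $\|\partial_jV\|$, and $\|\Delta_1\|$ have finite prior means.*

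(2) *For $a=1/s$, we have $\inf_KR_B(K)=o(m^{-2})$ for every $B$ if and only if $\Lambda V$ is negative semidefinite throughout $M$. For $k=1$ this means that $V$ is concave.*

*Proof of Corollary 9.* For the inequality in (1), let $B$ increase to $M$. Since $\partial/\partial\theta_j=\sum_lV_{jl}\partial_l$, the $(b,d)$ entry of $\Delta_1$ satisfies

$$\pi\,(\Delta_1)_{bd}=\pi u_bu_d+\operatorname{div}_\theta\big(\pi\nabla_yV_{bd}-\pi u_d\,e_b\big),$$

where $e_b$ is a coordinate vector. The vector field and its divergence are integrable on $\mathbf R^k$, so the divergence integrates to zero. Thus $E\Delta_1=E[\nabla u\nabla u^{\mathsf T}]$, which has positive trace. Hence $\kappa_+\ne0$ on a set of positive prior measure. Statement (2) follows because $c_a(y)$ is continuous in $(a,y)$ and $\pi_M$ has a positive density. ∎

EXAMPLE 10. Formula (1) gives the following values for the families considered in [16].

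| Family | Prior | $\kappa$ |
|---|---|---|
| Gaussian mean | $N(0,\sigma^2/\tau)$ | $a\tau$ |
| Poisson with mean $y$ | gamma with shape $\alpha$ | $a\alpha/y$ |
| Gaussian with variance $y$ | inverse gamma $(\alpha,\beta)$ | $4+a(2-2\alpha+4\beta/y)$ |
| Bernoulli with mean $y$ | beta $(\alpha,\alpha)$ | $-2+a\alpha\big(\frac1{y(1-y)}-2\big)$ |
| Multinomial, $a=0$ | arbitrary | $-2I$ |

In particular, with $a=1/s$, the least loss for a Gaussian variance is $(4\pi_M(B)+o(1))/m^2$ for every prior in Assumption 6. For the other families in the table it is $o(m^{-2})$.

*Remark.* The positive part in (2) has a simple meaning. Gradient averaging gives the output the correct mean and, to the accuracy needed, the correct higher cumulants. Its covariance has relative error $\kappa/m$. Added noise repairs a deficit of covariance, and the lower bound shows that no rule can usefully remove an excess.

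We now prepare the proof of Theorem 8. Put $L=\ln m$. The notation $\tilde O$ hides powers of $L$. A quantity is *negligible* if it is $O(m^{-J})$ for every $J$. Estimates are uniform in $a$, in $s$, and in mean parameters belonging to the indicated compact sets. Let $\phi_\Sigma$ be the centered Gaussian density with covariance $\Sigma$.

LEMMA 11. *Let $\nu\in\{m,n\}$, $y\in B_2$, and $w\sim p_{\nu,a}(\cdot\mid y)$. Put $t=\sqrt\nu(w-\vartheta(y))$ and $\zeta=\sqrt\nu(\chi(w)G_{\nu,a}(w)-y)$.*

(1) *The probability that $w$ lies outside a ball of fixed radius about $\vartheta(y)$ is $O(e^{-c\nu})$. The density of $t$ is bounded. The moments of $t$ have asymptotic expansions in nonnegative powers of $\nu^{-1/2}$, with coefficients smooth in $(y,a)$. Each moment of $\zeta$ is bounded, and $P(|\zeta|>L)$ is negligible. Moreover, $p_{n,1}(\cdot\mid y)\le Cn^{k/2}\pi$.*

(2) *The mean of $\zeta$ is negligible, and*

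$$E\zeta\zeta^{\mathsf T}=V(y)+\nu^{-1}\big(\Delta_a-\tfrac12\Lambda V\big)(y)+O(\nu^{-3/2}).$$

(3) *There is a smooth tensor $\gamma(y)$, independent of $\nu$ and $a$, such that the third cumulant of $\zeta$ is $\nu^{-1/2}\gamma(y)+\tilde O(1/\nu)$. Each higher cumulant is $\tilde O(1/\nu)$. On the event $w\in\Theta_0$, the density of $\zeta$ is*

$$\phi_{V(y)}(z)\big(1+\nu^{-1/2}H_y(z)+\tilde O(1/\nu)\big)\qquad(|z|\le L),$$

*where $H_y$ is the first Edgeworth polynomial for covariance $V(y)$ and third cumulant $\gamma(y)$.*

(The proof of Lemma 11 is in the Appendix.)

We separate the sampling error in the data from the noise in the reports by setting

$$\eta_i=\sqrt m(y_i-\mu),\qquad\zeta_i=\sqrt m(g(\theta_i)-y_i),$$

$$Y=s^{-1/2}\sum_i\eta_i,\qquad Z=s^{-1/2}\sum_i\zeta_i.$$

The next lemma is the main tool for the lower bound. It shows that the correlation of an arbitrary function of a report with the noise in that report is almost determined by the function's conditional mean given the data. Write $E_\theta$ for expectation given $\theta$.

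LEMMA 12. *Fix an integer $J\ge1$. For $\mu\in B_1$ there is an $\mathbf R^k$-valued polynomial $r$, depending on $(m,\theta,a)$ but with bounded degree and coefficients, such that every measurable $N:\Theta\to[-1,1]$ satisfies*

$$\big|E_\theta\big[N(\theta_1)\big(\zeta_1-\eta_1-m^{-1/2}r(\eta_1)\big)\big]\big|\le C_Jm^{-J}.$$

(The proof of Lemma 12 is in the Appendix.)

For the upper bound we use the classical local Edgeworth expansion.

PROPOSITION 13 [3, Sections 9 and 19]. *Let $\omega_1,\dots,\omega_s$ be independent centered vectors in $\mathbf R^k$ whose densities, and whose moments of each order, are bounded uniformly in $i$ and $s$. For every $d$, the density of $s^{-1/2}\sum_i\omega_i$ differs uniformly from its Edgeworth expansion with $d$ correction terms by $O(s^{-(d+1)/2})$. The constant depends only on $k$, $d$, and the given bounds.*

These bounds imply the usual hypotheses: nondegenerate covariances, a uniform Cramér condition, and square-integrable characteristic functions.

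*Proof of Theorem 8.* By passing to subsequences we may assume that $a=a_m$ converges. Write $\Delta$ and $\kappa$ for the limiting matrices. Define the event

$$\mathcal T=\Big\{\mu\in B_1,\ \max_i|\eta_i|\le L,\ |Y|\le L,\ \Big\|\frac1s\sum_i\eta_i\eta_i^{\mathsf T}-V(\mu)\Big\|\le s^{-1/4}\Big\}.$$

Given $\mu\in B_1$, its complement has negligible probability, by the Chernoff and Rosenthal inequalities. On $\mathcal T$, Taylor expansion about $\bar y$ gives

$$\frac1s\sum_iV(y_i)=V(\bar y)+\frac{\Lambda V(\mu)}{2m}+o(1/m).$$

By Lemma 11, on $\mathcal T$ the conditional mean of $Z$ given $X$ is negligible, its conditional fourth moment is bounded, and

$$E[ZZ^{\mathsf T}\mid X]=V(\bar y)+\Delta(\mu)/m+o(1/m).\tag{4}$$

We measure the output on the scale $z=\sqrt n(G(W)-\bar y)$, with $|z|=\infty$ when $W\notin\Theta_0$.

*Lower bound.* It suffices to consider p-learners with $R_B=O(m^{-2})$. Let $Q$ be the joint law of the system, and let $P$ be the law of $(\theta,X,W)$ when $W$ is instead drawn from $p^*$. Set

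$$\varepsilon=\begin{cases}z&\text{if }|z|\le L,\\0&\text{otherwise,}\end{cases}\qquad\beta=1\{\bar y\in B\}\,E_Q[\varepsilon\mid X].$$

For $\bar y\in B$, both $P(|z|>L\mid X)$ and $E_P[\varepsilon\mid X]$ are negligible by Lemma 11. The inequality $\int(\sqrt{dp^*}-\sqrt{dq})^2\le D(p^*\|q)$ and Pinsker's inequality therefore give

$$Q(\bar y\in B,\ |z|>L)=O(m^{-2}),\qquad E|\beta|^2=\tilde O(m^{-2}).\tag{5}$$

Let $A=A(\mu)$ be a smooth positive semidefinite matrix function with compact support in $\operatorname{int}B$. For large $m$, the conditions $\mathcal T$ and $A\ne0$ imply $\bar y\in B$. We first prove that

$$E_Q\big[1_{\mathcal T}(\varepsilon-Z)^{\mathsf T}AZ\big]=o(1/m).\tag{6}$$

Let $U=\sqrt n(G(W)-\mu)$ when this vector is defined and has norm at most $2L$, and let $U=0$ otherwise. Put

$$N=U-(Y+Z)=U-\sqrt n\Big(\frac1s\sum_ig(\theta_i)-\mu\Big).$$

For fixed $\theta$ with $\mu\in B_1$, the vector $N$ is bounded by $O(\sqrt n)$ and depends only on the reports and the p-learner's independent randomness.

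On $\mathcal T$ we have $N=\varepsilon-Z+e$, with $|e|\le3L\,1\{|z|>L\}$. By (5) and Hölder's inequality,

$$E_Q\big[1_{\mathcal T}|e^{\mathsf T}A\Xi|\big]=\tilde O(m^{-3/2})\tag{7}$$

for any vector $\Xi$ with $E[1_{\mathcal T}|\Xi|^4]=O(1)$.

Apply Lemma 12 to each agent, conditioning on the other reports and on the p-learner's randomness. Put $Y'=s^{-1/2}\sum_ir(\eta_i)$. For $J$ sufficiently large, summation gives

$$E_\theta[N^{\mathsf T}AZ]=E_\theta\big[N^{\mathsf T}A(Y+m^{-1/2}Y')\big]+O(m^{-2}).$$

Lemma 12 applied to the constant function gives $E_\theta r(\eta_i)=O(m^{1/2-J})$. Hence $Y'$ has bounded fourth moment.

We may insert $1_{\mathcal T}$ on both sides at negligible cost, since the integrands have polynomially bounded second moments. Now integrate over $\theta$, use (7), and condition the right-hand side on $(\theta,X)$. Because $E[Z\mid X]$ is negligible on $\mathcal T$, the left-hand side of (6) equals

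$$E\big[1_{\mathcal T}\,\beta^{\mathsf T}A(Y+m^{-1/2}Y')\big]+o(1/m).$$

By (5), the term containing $Y'$ is $\tilde O(m^{-3/2})$. In the other term we remove $1_{\mathcal T}$, again at negligible cost. Since $\nabla_\theta\ln p^*(\theta\mid X)=\sqrt n\,Y+\nabla u(\theta)$, integration by parts gives

$$E[AY\mid X]=-n^{-1/2}E\big[\operatorname{div}_\theta(A\circ\nabla\psi)+A\nabla u\mid X\big]=O(n^{-1/2}).$$

As $\beta$ depends only on $X$, that term is $\tilde O(m^{-1}n^{-1/2})$. This proves (6).

Now define

$$F=1_{\mathcal T}\big(\varepsilon^{\mathsf T}A\varepsilon-\operatorname{tr}AV(\bar y)\big),$$

so that $|F|=O(L^2)$. Positive semidefiniteness gives

$$\varepsilon^{\mathsf T}A\varepsilon\ge Z^{\mathsf T}AZ+2(\varepsilon-Z)^{\mathsf T}AZ.$$

By (4) and (6), it follows that $E_QF\ge m^{-1}E\operatorname{tr}A\Delta+o(1/m)$. By Lemma 11 with $\nu=n$,

$$E_PF=O(1/n)=o(1/m),\qquad E_PF^2=2E\operatorname{tr}[(AV)^2]+o(1).$$

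For bounded positive $f$ we have $D(p^*\|q)\ge E_{p^*}\ln f-E_qf+1$. Use this given $(\theta,X)$, with $f=1-F/m$. Since $F=0$ unless $\bar y\in B$,

$$R_B\ge\frac{E_QF-E_PF}m-\frac{E_PF^2}{2m^2}+\tilde O(m^{-3})\ge\frac{E\big[\operatorname{tr}A\Delta-\operatorname{tr}[(AV)^2]\big]+o(1)}{m^2}.$$

Let $A$ approach $\frac12 1_B\,V^{-1/2}\kappa_+V^{-1/2}$ in $L^2(\pi_M)$, which is possible because $B$ has null boundary. The last expectation tends to $\frac14\int_B\operatorname{tr}(\kappa_+^2)\,d\pi_M$, as required.

*Upper bound.* Fix $\Gamma$ and use $K_\Gamma$. Since $q\ge m^{-3}\pi$, Lemma 11 gives

$$\ln(dp^*/dq)\le CL\qquad\text{whenever }\bar y\in B.\tag{8}$$

The event $\{\bar y\in B,\ \mu\notin B_1\}$ has negligible probability, by Lemma 11 applied to the posterior of $\theta$. Thus the complement of $\mathcal T$ contributes negligibly to $R_B$.

Fix $(\theta,X)$ in $\mathcal T$ with $\bar y\in B$. We have

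$$\sqrt n(\hat y-\bar y)=s^{-1/2}\sum_i\omega_i,\qquad\omega_i=\zeta_i+m^{-1/2}\Gamma(\theta_i)\xi_i.$$

Condition on all reports lying in $\Theta_0$. This preserves independence and changes probabilities and moments negligibly. For each $\xi$, the map $w\mapsto g(w)+\Gamma(w)\xi/m$ has derivative $\nabla^2\psi+O(1/m)$ on the convex set $\Theta_0$. It is therefore injective, with Jacobian determinant bounded below. By Lemma 11, the $\omega_i$ have bounded densities and moments and negligible means.

Put $S=\Delta(\mu)+\Gamma(\theta)\Gamma(\theta)^{\mathsf T}$. By (4), the normalized sum has covariance

$$\Sigma=V(\bar y)+S/m+o(1/m).$$

Since $\xi_i$ is symmetric, the added noise changes each moment of $\zeta_i$ by $O(1/m)$. By Lemma 11(3), the normalized sum therefore has third cumulant

$$n^{-1/2}\gamma(\bar y)+\tilde O(m^{-1}s^{-1/2}),$$

and each of its higher cumulants is $\tilde O(1/n)$.

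Let $f$ be its density. Because $s\ge m^\delta$, Proposition 13 provides an Edgeworth expansion $\tilde f$ with $\int\tilde f=1$ and $|f-\tilde f|=O(m^{-6})$. The cumulant estimates give, for $|z|\le L$,

$$\tilde f(z)=\phi_\Sigma(z)\big(1+n^{-1/2}H_{\bar y}(z)+o(1/m)\big).$$

Let $f^*$ be the density of $z$ under $p^*$. By Lemma 11(3) it has the same cubic correction. Hence, with $V=V(\bar y)$,

$$\frac{\tilde f(z)}{f^*(z)}=1+\frac{b(z)+o(1)(1+|z|^2)}m,\qquad b(z)=\tfrac12\big(z^{\mathsf T}V^{-1}SV^{-1}z-\operatorname{tr}V^{-1}S\big).\tag{9}$$

Let $\mathcal G=\{z:|z|\le L,\ f^*(z)\ge m^{-3}\}$. Its complement has $p^*$-probability $\tilde O(m^{-3})$. By (9) and the Gaussian tails of $\tilde f$, we also have $\int_{\mathcal G^c}|\tilde f|=\tilde O(m^{-3})$. In particular,

$$\int_{\mathcal G}(\tilde f-f^*)=\tilde O(m^{-3}).$$

On $\mathcal G$, the density of $z$ under $q$ is at least $(1-O(m^{-3}))\tilde f$. Using (8) outside $\mathcal G$ and expanding the logarithm inside it, we obtain

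$$\begin{aligned}
D(p^*\|q)&\le-\int_{\mathcal G}f^*\ln(\tilde f/f^*)+\tilde O(m^{-3})\\
&=\frac1{2m^2}\int b^2\phi_V+o(m^{-2})\\
&=\frac{\operatorname{tr}[(V^{-1}S)^2]+o(1)}{4m^2}.
\end{aligned}$$

Since $B$ is closed, integration gives

$$\limsup m^2R_B(K_\Gamma)\le\frac14\int_B\operatorname{tr}\Big[\big(\kappa+V^{-1/2}\Gamma\Gamma^{\mathsf T}V^{-1/2}\big)^2\Big]d\pi_M.$$

Finally, let $\Gamma\circ\vartheta$ approach the continuous function $V^{1/2}\kappa_-^{1/2}$ uniformly on $B$. This gives the upper bound in (3). ∎

## 4. CONCLUDING REMARKS

Under Assumption 2, one Gibbs draw per agent cannot reproduce the full posterior in any informative plain model. In exponential families, the leading loss comes entirely from the positive part of the excess covariance (1), and gradient averaging attains it.

The following questions are left open:

(1) *The boundary of the parameter space.* When does (3) hold with $B=M$? It does for the Gaussian mean with $a=1$, by Example 3. For Poisson data with $a=1$ and gamma shape $\alpha\le2$, Corollary 9 gives $m^2\inf_KR\to\infty$, so the boundary changes the order of the total loss.

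(2) *A fixed population.* When $s$ is fixed, the empirical covariance of the $\eta_i$ remains random, and our argument does not identify the optimal constant.

(3) *Infinite divergences.* Which dominated models outside Assumption 2 admit an ideal p-learner? This includes the deterministic rules of the original population learning model of Kearns and Seung [8].

## APPENDIX

*Proof of Lemma 11.* The function $w\cdot y-\psi(w)$ is concave, with its maximum at $\vartheta(y)$ and Hessian $-V(y)$ there. On a small fixed ball it falls below its maximum by at least $c|w-\vartheta(y)|^2$. By concavity, outside the ball it falls by at least $c'|w-\vartheta(y)|$. Since $\pi^a\le1+\pi$, the exterior contributes exponentially little to the normalizing integral and to every moment.

Taylor expansion inside the ball gives the usual Laplace expansion of the density of $t$, to any order. Its first terms, for $|t|\le CL$, are

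$$\phi_{V^{-1}}(t)\Big(1+\nu^{-1/2}\big(a\nabla u\cdot t-\tfrac16\nabla^3\psi[t,t,t]\big)+\tilde O(1/\nu)\Big).\tag{10}$$

Throughout the ball this density is at most $Ce^{-c|t|^2}$. Also $|\zeta|\le C(1+|t|)$. The normalizing integral is at least $c\nu^{-k/2}$ times the maximum of $e^{\nu(w\cdot y-\psi(w))}$. These facts prove (1).

For a smooth compactly supported function $f$, integration by parts gives

$$\nu E[f(w)(G_{\nu,a}(w)-y)]=E\nabla f(w).$$

Take $f=\chi$, and then take the coordinates of $\chi^2(G_{\nu,a}-y)$. Up to negligible errors we obtain

$$E\zeta=0,\qquad E\zeta\zeta^{\mathsf T}=E\big[\chi^2\big(\nabla^2\psi-\tfrac a\nu\nabla^2u\big)(w)\big].$$

Restricted to $w\in\Theta_0$, the vector $\nabla\psi(w)-y$ thus has mean $a\nabla u/\nu+O(\nu^{-3/2})$. By (10), its second moment is $V/\nu+O(\nu^{-3/2})$. Expanding $\nabla^2\psi(w)=V(\nabla\psi(w))$ to second order about $y$ proves (2).

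For large $\nu$, the map $G_{\nu,a}$ is strongly monotone on $\Theta_0$. There $|\zeta|\le L$ implies $|t|\le CL$, and

$$\zeta=Vt+\nu^{-1/2}\big(\tfrac12\nabla^3\psi[t,t,\cdot]-a\nabla u\big)+\tilde O(1/\nu),$$

with the corresponding expansion for the Jacobian. Changing variables in (10) gives a density of the form stated in (3). Here $H_y$ is an odd polynomial of degree at most three, whose cubic part involves only $\psi$.

Since $E\zeta$ is negligible, $\int zH_y\phi_V=0$. This determines the linear part from the cubic part. Hence $H_y$ is a third-order Hermite polynomial independent of $a$, and it defines $\gamma(y)$. Integrating monomials against the expansion gives the assertions about cumulants. ∎

*Proof of Lemma 12.* Fix $\theta$. In this proof write $V=V(\mu)$, $\eta=\eta_1$, and $t=\sqrt m(\theta_1-\theta)$. Let $\mathcal P$ denote the class of polynomials in $(\eta,t)$ whose degrees and coefficients are bounded uniformly in $(m,\theta,a)$ and which do not depend on $N$. We use the same notation for vectors of such polynomials.

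Let $\chi_0$ be smooth, equal to one on the unit ball, and zero outside the ball of radius two. Write $F\equiv F'$ if

$$E_\theta\big[\chi_0(\eta/L)\,N(\theta_1)(F-F')\big]=O(m^{-J})$$

uniformly for $|N|\le1$.

Conditional expectations given $\eta$ are defined for all real vectors with $|\eta|\le2L$ through $p_{m,a}(\cdot\mid\mu+\eta/\sqrt m)$, even when the data are discrete. This conditional law is an exponential family in $t$ with natural parameter $\eta$. Thus, for $F\in\mathcal P$,

$$\nabla_\eta E[NF\mid\eta]=E\big[N\big(\nabla_\eta F+(t-E[t\mid\eta])F\big)\mid\eta\big].\tag{11}$$

By Lemma 11(1) and Taylor expansion in $y=\mu+\eta/\sqrt m$, every conditional moment of $t$ agrees with a member of $\mathcal P$, to any prescribed power of $1/m$, on $|\eta|\le2L$. In particular, to that accuracy,

$$E[t\mid\eta]=V^{-1}\eta+m^{-1/2}P_0(\eta),\qquad P_0\in\mathcal P.$$

By iterating (11), every derivative of $E[NF\mid\eta]$ is $\tilde O(1)$ and equals $E[NF'\mid\eta]+O(m^{-J})$ for some $F'\in\mathcal P$.

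The vector $\eta$ is a normalized sum of $m$ independent centered vectors. Let $k_\alpha$ denote the cumulants of $T$ under $\theta$. The cumulant expansion [2] states that, for smooth compactly supported $f$,

$$\begin{aligned}
E_\theta[\eta_jf(\eta)]={}&E_\theta(V\nabla f)_j+\sum_{2\le|\alpha|\le d}m^{(1-|\alpha|)/2}\,\frac{k_{\alpha+e_j}}{\alpha!}\,E_\theta\partial^\alpha f\\
&+O\Big(m^{-d/2}\max_{|\alpha|=d+1}\|\partial^\alpha f\|_\infty\Big).
\end{aligned}\tag{12}$$

In any dimension, this follows by conditioning on all but one summand. The identity for one summand is exact for polynomials of degree at most $d$, by the definition of cumulants. Taylor's theorem bounds its remainder by $O(m^{-(d+2)/2})$ times the displayed derivative norm.

Apply (12) to $f=\chi_0(\eta/L)E[NF\mid\eta]$, with $d>2J$. Terms containing a derivative of $\chi_0$ are negligible, because they vanish for $|\eta|<L$. Using (11), we obtain

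$$\eta_jF\equiv(V\nabla_\eta F)_j+(Vt-\eta)_jF-m^{-1/2}F'$$

for some $F'\in\mathcal P$. Equivalently,

$$(Vt)_jF\equiv2\eta_jF-(V\nabla_\eta F)_j+m^{-1/2}F'.\tag{13}$$

Apart from its last term, (13) lowers the degree in $t$. By induction on that degree, every $F\in\mathcal P$ satisfies

$$F\equiv F_0(\eta)+m^{-1/2}F_1(\eta,t),\qquad F_0,F_1\in\mathcal P.$$

Apply the same reduction to $F_1$, and repeat it $2J$ times. Members of $\mathcal P$ have bounded absolute expectations after multiplication by $\chi_0(\eta/L)$, so the final remainder may be dropped. Thus every member of $\mathcal P$ is equivalent to one that depends on $\eta$ alone.

The function $g$ has uniformly bounded derivatives of each order. Taylor expansion at $\theta$ gives

$$\zeta_1\equiv Vt-\eta+m^{-1/2}F_2,\qquad F_2\in\mathcal P.$$

Equation (13) with $F=1$ gives $Vt\equiv2\eta+m^{-1/2}F_3$, with $F_3\in\mathcal P$. Reducing $F_2+F_3$ to a polynomial $r(\eta)$ yields

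$$\zeta_1\equiv\eta+m^{-1/2}r(\eta).$$

Finally, $|\zeta_1|\le C\sqrt m+|\eta|$, so removing the cutoff $\chi_0$ has negligible cost. ∎
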